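# Offline Maximum Entropy Reinforcement Learning without Transition Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for the optimal soft action-value function $Q^*$ are usually derived from a smooth transition density. Deterministic control systems have no such density. When they are unstable, their unregularized value functions can be very rough, and model error can grow exponentially in the horizon $H=1/(1-\gamma)$.

We show that the entropy bonus supplies the missing regularity. Suppose that the reward and the dynamics are $\beta$-Hölder, $\beta\ge2$, and satisfy an accessibility condition that allows underactuated and chaotic systems. Then $Q^*$ is $\beta$-Hölder at every discount factor and every temperature $\alpha\in(0,1]$, whatever the law of the noise. For deterministic systems, its worst-case Hölder norm is $e^{\Theta(H_\alpha)}$, where $H_\alpha=H\log\big(1+(\alpha H)^{-1/2}\big)\le\sqrt{H/\alpha}$. At a fixed temperature, model error therefore compounds over about $\sqrt H$ steps only.

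We derive upper and lower bounds for offline estimation. From $n$ transitions of a deterministic system with noisy rewards, the minimax rate for $Q^*$ is $\widetilde\Theta\big(n^{-\beta/(2\beta+d)}\big)$ at every positive temperature, where $d$ is the state-action dimension. On the same class without regularization, it is $n^{-\Theta(1/H)}$. We determine the logarithm of the sample complexity up to a constant factor, jointly in the accuracy, horizon and temperature.

**KEY WORDS**: Maximum entropy RL, Soft Bellman equation, Hölder regularity, Model error, Minimax rate.

## 1 Introduction

Reinforcement learning (RL) with continuous states and actions relies on function approximation. The regularity of the value function then determines how large a network is needed to represent it, and how much an error in a predicted next state changes a Bellman target. Both questions matter most in the offline setting, where new data cannot correct such errors.

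Maximum entropy RL adds a multiple $\alpha$ of the policy entropy to the reward (Ziebart et al., 2008; Haarnoja et al., 2018). The optimal policy becomes a Gibbs density, and the maximum in the Bellman equation becomes a log-partition function. This operation averages over actions at a fixed state. It has no evident smoothing effect in the state variable, especially when there are fewer action coordinates than state coordinates.

Cheng et al. (2026) estimate the soft $Q^*$ by fitting conditional flow models and minimizing the Bellman residual of the learned operator. They assume a Hölder transition density, deduce that $Q^*$ is Hölder, and measure model error in total variation. Neither step applies to deterministic dynamics, such as the pendulum in their experiments. There is no density to differentiate, and any sampler that has a density is at total variation distance one from the truth.

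This is a real obstruction. If the dynamics expand distances by a factor $L$, the standard argument gives a Lipschitz value function only when $\gamma L<1$. For $\gamma L>1$ it gives the Hölder exponent $\log(1/\gamma)/\log L$, which is of order $1/H$.

In this paper, we prove that entropy regularization removes the obstruction for accessible systems, and we determine the size of the effect. The governing quantity is
$$
H_\alpha:=H\log\Big(1+\frac1{\sqrt{\alpha H}}\Big),\qquad H_0:=\infty .
$$
The reason for the square root is as follows. A perturbation of the state can be cancelled by slightly changing the next few actions, unless those actions are nearly saturated or nearly degenerate. Staying within distance $L^{-T}$ of such actions for $T$ steps costs entropy of order $\alpha T^2$, while values differ by at most $H$. An optimal policy can thus keep a perturbation alive for only about $\sqrt{H/\alpha}$ steps. The table gives the resulting worst-case behavior for smooth, accessible, deterministic systems.

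| | $\alpha=0$ | $1/H\le\alpha\le1$ |
|---|---|---|
| Regularity of $Q^*$ | exponent $\Theta(1/H)$ | exponent $\beta$, norm $e^{\Theta(\sqrt{H/\alpha})}$ |
| Minimax rate in $n$ | $n^{-\Theta(1/H)}$ | $\widetilde\Theta(n^{-\beta/(2\beta+d)})$ |
| Samples for accuracy $\varepsilon$ | $(H/\varepsilon)^{\Theta(H)}$ | $e^{\Theta(\sqrt{H/\alpha})}\varepsilon^{-\Theta(1)}$ |

### 1.1 Contributions

Our results are of three kinds.

- We prove that $Q^*$ inherits the full Hölder regularity of the reward and dynamics, with no transition density and no restriction on $\gamma L$ (Theorem 4.1). Consequently, a generative model needs to be accurate only in Wasserstein distance, or in a weaker metric (Theorem 4.3).
- For deterministic dynamics, we bound the Hölder norm by $e^{CH_\alpha}$ and exhibit a single smooth system on which it is at least $e^{cH_\alpha}$ (Theorems 4.1 and 4.2). If the span of the value function is bounded, the upper bound does not depend on the horizon.
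- We prove minimax bounds for offline estimation at all $\alpha\in[0,1]$ (Theorem 4.4 and Corollary 4.1). They show that regularization changes the exponent of the rate for $Q^*$ itself.

### 1.2 Related Work

**Deep and maximum entropy RL.** Nonparametric analyses obtain regularity from smooth transition densities or from a closure assumption on the Bellman operator (Fan et al., 2020; Chen et al., 2026; Cheng et al., 2026). Van der Laan and Kallus (2025) dispense with closure but assume that the soft $Q^*$ lies in a regular class. Haußmann et al. (2026) point out that expansive dynamics can put $Q^*$ outside Lipschitz classes. Regularization is known to improve the sample complexity of policy learning from $1/\varepsilon^2$ to $1/\varepsilon$, through the curvature of the objective (Tiapkin et al., 2023; Liu, 2026). That effect is different from the one studied here. Eysenbach and Levine (2022) relate maximum entropy RL to robustness against perturbations described by ratios of transition densities.

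**Regularity of value functions.** Lipschitz bounds under $\gamma L<1$, and their use in model-based RL, appear in Hinderer (2005) and Asadi et al. (2018). Hölder bounds and rough examples for $\gamma L>1$ are studied by Bernstein and Shimkin (2010), Wang et al. (2023), and Harder and Peitz (2024). The last of these restores differentiability, for a fixed policy, by adding Gaussian noise to every state coordinate. Wang et al. (2024) study the smoothing of policy gradient objectives by Gaussian exploration. In our setting the environment is unchanged, and the optimal policy chooses its own randomness, which may be highly concentrated. We know of no earlier smoothness theorem or subexponential bound in this setting.

**Control and smoothing.** Cancelling a perturbation by shifting the driving noise is a classical idea (Bismut, 1981; Hairer and Mattingly, 2006). Our Lemma A.2 is a finite-dimensional version of it, close to the coupling of Shirikyan (2015). We also use recursions of the type of Lasota and Yorke (1973), and the path formula for soft control (Todorov, 2006; Levine, 2018). The smoothing results just cited concern linear operators with a given smooth noise law. The soft Bellman equation is nonlinear, and its Gibbs policy is initially no more regular than the unknown solution. Lemmas A.4 and A.5 address this difficulty.

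## 2 Preliminaries

### 2.1 Markov Decision Process

Let $\mathcal S=[0,1]^{d_s}$, $\mathcal A=[0,1]^{d_a}$, $d=d_s+d_a$ and $w=(s,a)$. The discount factor is $\gamma\in(0,1)$. Rewards lie in $[0,1]$ and have conditional mean $r(w)$. The next state is
$$S'=F(s,a,\xi)\in\mathcal S,$$
where $F$ is measurable and $\xi$ is drawn independently at each step from an arbitrary fixed law. We write $P(\cdot|w)$ for the law of $S'$. The model is *deterministic* if $F$ does not depend on $\xi$.

For actions $\mathbf a=(a_0,a_1,\ldots)$ and noises $\boldsymbol\xi=(\xi_0,\xi_1,\ldots)$, set
$$\Phi_0(s,\mathbf a)=s,\qquad \Phi_{t+1}(s,\mathbf a)=F(\Phi_t(s,\mathbf a),a_t,\xi_t).$$
We suppress the dependence on $\boldsymbol\xi$.

### 2.2 Entropy-Regularized Markov Decision Processes

For continuous $Q$ and $\alpha\in(0,1]$, let
$$
V_Q(s)=\alpha\log\int_{\mathcal A}e^{Q(s,a)/\alpha}\,da,\qquad 
\mathcal T^*_\alpha Q(w)=r(w)+\gamma\,\mathbb E_\xi V_Q(F(w,\xi)).
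$$
For $\alpha=0$, put $V_Q(s)=\max_aQ(s,a)$. In both cases $\mathcal T_\alpha^*$ is a $\gamma$-contraction in the supremum norm. Its fixed point $Q^*$ and the function $V^*=V_{Q^*}$ are continuous. Both take values in $[0,H]$, because $\mathcal A$ has volume one.

### 2.3 Hölder Classes

**Definition 2.1 (Hölder norm).** For $\tau\in(0,1]$, let $[f]_\tau=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^\tau$. For $m\in\mathbb N_0$, let
$$
\|f\|_{\mathcal H^{m+\tau}}=\max\Big\{\max_{|\nu|\le m}\|\partial^\nu f\|_\infty,\ \max_{|\nu|=m}[\partial^\nu f]_\tau\Big\}.
$$
For vectors and tensors we take the maximum over entries. In particular, $\mathcal H^1$ consists of the bounded Lipschitz functions.

**Definition 2.2 (Hölder distance).** For probability measures $P_1,P_2$ on $\mathcal S$, let
$$d_\beta(P_1,P_2)=\sup\Big\{\int f\,d(P_1-P_2):\|f\|_{\mathcal H^\beta}\le1\Big\}.$$
For $\beta\ge2$ we have $d_\beta\le\sqrt{d_s}\,W_1$, where $W_1$ is the Wasserstein distance.

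### 2.4 Notations

We write $|\cdot|$ for the Euclidean norm and $\mathrm{Leb}$ for Lebesgue measure. Positive constants $C,c$ may change from line to line. They depend only on $d_s,d_a$ and the parameters $\beta,\Sigma,k,\eta,\kappa,\mu_0$ of Section 4, and never on $\gamma,\alpha$ or $n$. The same holds for the constants in $\asymp$ and $\Theta$. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ describe the dependence on $n$ alone, up to logarithms.

## 3 Model-Based Soft Value Learning

We observe $n\ge2$ independent transitions $(W_i,R_i,S_i')$, with state-action pairs $W_i\sim\mu$. The estimator has the two-stage form used by Cheng et al. (2026).

**Model Learning.** The first stage returns a measurable reward estimate $\widehat r$ with values in $[0,1]$ and a transition kernel $\widehat P$. The kernel may be the output law of any conditional generative model. For deterministic systems we analyze the following choice, with $\beta$ and $\Sigma$ as in Assumption 4.1.

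Partition $[0,1]^d$ into cubes of side $h=1/\lceil(n/\log n)^{1/(2\beta+d)}\rceil$. Among functions $f:[0,1]^d\to[0,1]$ with $\|f\|_{\mathcal H^\beta}\le\Sigma$, let $\widehat r$ minimize the largest absolute average of $R_i-f(W_i)$ over an occupied cube. Let $\widehat F:[0,1]^d\to\mathcal S$ satisfy $\|\widehat F\|_{\mathcal H^\beta}\le\Sigma$ and $\widehat F(W_i)=S_i'$ for all $i$. Let $\widehat P(\cdot|w)$ be the point mass at $\widehat F(w)$. These classes are compact and contain the truth, so measurable choices exist.

**Residual Minimization.** Let $\mathcal Q$ be a class of continuous functions with values in $[0,H]$. Define
$$
\widehat{\mathcal T}_\alpha Q(w)=\widehat r(w)+\gamma\int V_Q\,d\widehat P(\cdot|w),\qquad
\widehat Q\in\arg\min_{Q\in\mathcal Q}\|Q-\widehat{\mathcal T}_\alpha Q\|_\infty. \tag{3.1}
$$
The supremum norm is available because the learned model can be queried at any point. A minimizer exists when $\mathcal Q$ is compact. For the model $(\widehat r,\widehat F)$, we may also let $\mathcal Q$ contain all continuous $[0,H]$-valued functions, and then $\widehat Q$ is the fixed point of $\widehat{\mathcal T}_\alpha$. We treat the integrals and minimizations as exact.

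> **Algorithm 1.**
> 1. Fit $\widehat r$ and $\widehat P$ to the offline data.
> 2. Form the operator $\widehat{\mathcal T}_\alpha$.
> 3. Return the minimizer $\widehat Q$ in (3.1).

## 4 Theoretical Analysis

We first establish the regularity of $Q^*$ and then apply it to $\widehat Q$.

**Assumption 4.1.** For some $\beta\ge2$ and $\Sigma\ge1$, we have $\|r\|_{\mathcal H^\beta}\le\Sigma$ and $\|F(\cdot,\xi)\|_{\mathcal H^\beta}\le\Sigma$ for every $\xi$.

**Assumption 4.2.** There are $k\in\mathbb N$, $\eta\in(0,1]$ and $\kappa\ge1$ with the following property. Let
$$B=\nabla_{\mathbf a}\Phi_k(s,\mathbf a)\in\mathbb R^{d_s\times kd_a},\qquad \sigma(s,\mathbf a)=\min_{|z|=1}|B^\top z|.$$
Then, for every $s\in\mathcal S$ and $\lambda>0$,
$$\mathbb E_{\boldsymbol\xi}\,\mathrm{Leb}\{\mathbf a\in\mathcal A^k:\sigma(s,\mathbf a)\le\lambda\}\le\kappa\lambda^\eta .$$

**Assumption 4.3.** The distribution $\mu$ has a density bounded below by $\mu_0\in(0,1]$.

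**Remark 4.1.** Assumption 4.2 is a quantitative form of forward accessibility (Jakubczyk and Sontag, 1990). For linear dynamics it is the Kalman rank condition. For deterministic real-analytic dynamics it holds if and only if, from each state, the reachable set has positive volume (Lemma E.1). It allows a scalar action in any state dimension, and it allows the rank to drop on a null set of actions. It requires neither stability nor that states can be reached from one another.

For $\Omega\ge1$ and $\alpha\in(0,1]$, put $\ell(\Omega)=H\log\big(1+\sqrt{\Omega/\alpha}\,/H\big)$, so that $H_\alpha=\ell(H)$. Bernoulli's inequality and $\log(1+z)\le z$ give
$$
\max\big\{\log2,\ \tfrac12\log(\Omega/\alpha)\big\}\le\ell(\Omega)\le\sqrt{\Omega/\alpha}. \tag{4.1}
$$

**Theorem 4.1.** *Suppose that Assumptions 4.1–4.2 hold and $\alpha\in(0,1]$. Let $\Omega\ge1$ satisfy $\max V^*-\min V^*\le\Omega$. Then*
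$$
\|V^*-\min V^*\|_{\mathcal H^\beta}+\|Q^*-\min Q^*\|_{\mathcal H^\beta}\le
\begin{cases}(2\Omega/\alpha)^{CH}&\text{for every noise law},\\[2pt] e^{C\ell(\Omega)}&\text{for deterministic models}.\end{cases}
$$
*In particular, $K:=\max\{2,\|V^*\|_{\mathcal H^\beta},\|Q^*\|_{\mathcal H^\beta}\}$ is at most $(2H/\alpha)^{CH}$ in general, and at most $e^{CH_\alpha}$ for deterministic models.*

The deterministic bound is sharp up to the constant in the exponent, already for the first derivative.

**Theorem 4.2.** *For all $d_s,d_a\ge1$ there is a deterministic model with infinitely differentiable $r$ and $F$ that satisfies Assumption 4.2 and has the following properties for every $\gamma\ge3/4$. If $\alpha\in(0,1]$, then*
$$[Q^*]_1\ge[V^*]_1\ge H\,(9/8)^{H_\alpha/2}.$$
*If $\alpha=0$, then $[Q^*]_\tau=[V^*]_\tau=\infty$ whenever $5/H<\tau\le1$.*

The next theorem converts model error into value error. It requires no regularity of the learned model.

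**Theorem 4.3.** *Suppose that Assumptions 4.1–4.2 hold and $\alpha\in(0,1]$. For any $(\widehat r,\widehat P)$, a minimizer in (3.1) satisfies*
$$
\|\widehat Q-Q^*\|_\infty\le2H\Big(\|\widehat r-r\|_\infty+K\sup_w d_\beta\big(\widehat P(\cdot|w),P(\cdot|w)\big)+\inf_{Q\in\mathcal Q}\|Q-Q^*\|_\infty\Big).
$$
*For $\varepsilon\in(0,1)$, the infimum is at most $\varepsilon$ for a class of ReLU networks with depth $C\log(K/\varepsilon)$ and $C(K/\varepsilon)^{d/\beta}\log(K/\varepsilon)$ nonzero parameters.*

Let $\mathfrak M$ be the class of deterministic models and sampling distributions that satisfy Assumptions 4.1–4.3.

**Theorem 4.4.** *Let $\alpha\in[0,1]$.*

*(i) Let $\widehat Q$ be the fixed point of the operator built from $(\widehat r,\widehat F)$ in Section 3. Uniformly over $\mathfrak M$,*
$$
\big(\mathbb E\|\widehat Q-Q^*\|_\infty^2\big)^{1/2}\le CH\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+d}}+C\min\Big\{e^{CH_\alpha}\Big(\frac{\log n}n\Big)^{\frac\beta d},\ H^2n^{-c/H}\Big\}.
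$$

*(ii) Suppose that $\gamma\ge3/4$, that $k\ge d_s+1$, and that $\Sigma$ and $\kappa$ exceed constants depending only on $d_s,d_a,\beta$. Then every estimator $\widetilde Q$ satisfies*
$$
\sup_{\mathfrak M}\mathbb E\|\widetilde Q-Q^*\|_{L^1([0,1]^d)}\ge c\,n^{-\frac\beta{2\beta+d}}+cH\min\big\{e^{cH_\alpha}n^{-\frac\beta d},\ n^{-C/H}\big\}.
$$

**Corollary 4.1.** *Assume the conditions of Theorem 4.4(ii) and fix $p\in[1,\infty]$. Let $n^*(\varepsilon)$ be the least sample size at which the minimax expected $L^p$ error over $\mathfrak M$ is at most $\varepsilon$. For all $\varepsilon\le c$ and $\alpha\in[0,1]$,*
$$\log n^*(\varepsilon)\asymp\log(1/\varepsilon)+\min\{H_\alpha,\ H\log(H/\varepsilon)\}.$$

**Remark 4.2.** We have $\|\mathcal T_\alpha^*\widehat Q-\widehat Q\|_\infty\le2\|\widehat Q-Q^*\|_\infty$. For $\alpha>0$, Theorem 4.4 therefore bounds the squared Bellman residual risk by $\widetilde{\mathcal O}(n^{-2\beta/(2\beta+d)})$. By Theorem 4.3, ReLU networks of size $\widetilde{\mathcal O}(n^{d/(2\beta+d)})$ achieve the same rate. Cheng et al. (2026) obtain this rate for the value learning stage, under smooth densities and an assumed score accuracy. Here $n$ counts every observed transition. The lower bound applies to all estimators, including model-free ones.

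## 5 Conclusion

Entropy regularization makes the optimal value function of an accessible system as smooth as its reward and dynamics. For deterministic systems at a fixed temperature, the worst-case amplification of model error is $e^{\Theta(\sqrt H)}$. As a result, $Q^*$ can be estimated at the regression rate for every discount factor, which is impossible without regularization.

Our bounds do not identify the constant in the exponent. For noisy dynamics we prove smoothness, but we do not know whether the square-root law persists. Dynamics with impacts or hard clipping also remain outside the analysis.

# Appendix

Appendix A states the main lemmas. Appendices B and C prove the regularity theorem and its sharpness. Appendix D proves the statistical results, and Appendix E collects auxiliary facts.

## A Proof Outline

Fix a constant $L\ge2$ such that $r$ and every $F(\cdot,\xi)$ are $L$-Lipschitz. Let
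$$\omega_V(\delta)=\max_{|x-y|\le\delta}|V^*(x)-V^*(y)|.$$
For $\alpha>0$, put $u=V^*/\alpha$, $g=r/\alpha$ and $\omega=\omega_V/\alpha$. For continuous $f:\mathcal S\to\mathbb R$, define
$$
q_f(s,a)=g(s,a)+\gamma\mathbb E_\xi f(F(s,a,\xi)),\qquad \mathcal Uf(s)=\log\int_{\mathcal A} e^{q_f(s,a)}da,
$$
and $\pi_f(a|s)=e^{q_f(s,a)-\mathcal Uf(s)}$. The map $\mathcal U$ is a $\gamma$-contraction with fixed point $u$. For each $x$ and $\boldsymbol\xi$,
$$p_t^f(x,\mathbf a)=\prod_{i=0}^{t-1}\pi_{\mathcal U^{t-1-i}f}\big(a_i\,|\,\Phi_i(x,\mathbf a)\big)$$
is a probability density on $\mathcal A^t$.

### A.1 Two Ways to Compare Nearby States

The first comparison plays the same actions from both states.

**Lemma A.1.** *For $\alpha>0$, $t\ge1$ and $x,y\in\mathcal S$,*
$$
\mathcal U^tf(x)-\mathcal U^tf(y)\le\frac{L^{t+1}}\alpha|x-y|+\gamma^t\,\mathbb E_{\boldsymbol\xi}\!\int p_t^f(x,\mathbf a)\big[f(\Phi_t(x,\mathbf a))-f(\Phi_t(y,\mathbf a))\big]d\mathbf a. \tag{A.1}
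$$
*For $\alpha\ge0$ and integers $t\ge0$,*
$$\omega_V(\delta)\le L^{t+1}\delta+\gamma^t\Omega. \tag{A.2}$$

The second comparison corrects the actions so that the two trajectories meet. For $\lambda\in(0,1]$, define
$$
\varrho(s,\mathbf a)=\min\{\sigma(s,\mathbf a),\ \mathrm{dist}(\mathbf a,\partial\mathcal A^k)\},\qquad \mathsf{Bad}_\lambda(s)=\{\mathbf a\in\mathcal A^k:\varrho(s,\mathbf a)<3\lambda\}.
$$
Assumption 4.2 gives a constant $C_0\ge1$ such that
$$\mathbb E_{\boldsymbol\xi}\,\mathrm{Leb}\big(\mathsf{Bad}_\lambda(s)\big)\le C_0\lambda^\eta\quad\text{for all }s. \tag{A.3}$$

**Lemma A.2.** *There is a constant $c_0>0$ such that, for every $\boldsymbol\xi$ and all $x,y$ with $\delta=|x-y|\le c_0\lambda^4$, some bi-Lipschitz bijection $\Psi$ of $\mathcal A^k$ satisfies*
$$
|\Psi\mathbf a-\mathbf a|\le C\delta/\lambda,\qquad \big|\log|\det\nabla\Psi|\big|\le C\delta/\lambda^4\ \text{ a.e.},
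$$
$$|\Phi_k(y,\Psi\mathbf a)-\Phi_k(x,\mathbf a)|\le L^k\delta\,\mathbf 1\{\mathbf a\in\mathsf{Bad}_\lambda(x)\}.$$

It follows that averaging over $k$ actions, with a Lipschitz weight, reduces Hölder seminorms.

**Lemma A.3.** *Let $\Theta_{\boldsymbol\xi}(s,\mathbf a)$ be a measurable weight with $\|\Theta_{\boldsymbol\xi}\|_{\mathcal H^1}\le N$ for all $\boldsymbol\xi$, where $N\ge1$. For $\tau,\epsilon\in(0,1]$ and $f\in\mathcal H^\tau$, the function*
$$G(s)=\mathbb E_{\boldsymbol\xi}\int\Theta_{\boldsymbol\xi}(s,\mathbf a)f(\Phi_k(s,\mathbf a))\,d\mathbf a$$
*satisfies $[G]_\tau\le\epsilon[f]_\tau+C(N/\epsilon)^C\|f\|_\infty$.*

### A.2 From Small Oscillation to Smoothness

We cannot yet use the optimal policy as the weight in Lemma A.3, since it is not known to be Lipschitz. However, small oscillation of $u$ at a single scale suffices. Define the constant $\epsilon_0\in(0,1)$ by $e^{4k\epsilon_0}-1=1/(4L^k)$.

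**Lemma A.4.** *If $\omega(\rho)\le\epsilon_0$ for some $\rho\in(0,1]$, then $\|u-\min u\|_{\mathcal H^\beta}\le\big(2\Omega/(\alpha\rho)\big)^C$.*

The square-root law comes from locating such a scale.

**Lemma A.5.** *For deterministic models, there is $\rho\in[e^{-C\ell(\Omega)},1]$ with $\omega(\rho)\le\epsilon_0$.*

## B Proof of Theorem 4.1

### B.1 Proof of Lemma A.1

By Jensen's inequality,
$$
\mathcal Uf(y)-\mathcal Uf(x)=\log\int\pi_f(a|x)e^{q_f(y,a)-q_f(x,a)}da\ge\int\pi_f(a|x)\big[q_f(y,a)-q_f(x,a)\big]da .
$$
Apply this $t$ times, using the same noise from both states. After $i$ steps the states differ by at most $L^i|x-y|$. Since $\sum_{i=1}^tL^i\le L^{t+1}$, we obtain (A.1).

For every $\alpha\ge0$,
$$|V^*(x)-V^*(y)|\le\max_a|Q^*(x,a)-Q^*(y,a)|. \tag{B.1}$$
Hence $\omega_V(\delta)\le L\delta+\gamma\omega_V(L\delta)$. Iterating and using $\omega_V\le\Omega$ gives (A.2). ∎

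### B.2 Proof of Lemma A.2

Let $J=\nabla_s\Phi_k$, whose operator norm is at most $L^k$. Since $\beta\ge2$, the functions $J$, $B$ and $\varrho$ are bounded by $C$ and $C$-Lipschitz in $(s,\mathbf a)$. Put $\chi=\min\{1,(\varrho/\lambda-1)_+\}$ and $s_t=x+t(y-x)$ for $t\in[0,1]$. Consider the vector field on $\mathcal A^k$ given by
$$\Xi_t(\mathbf a)=-\big[\chi\,B^\top(BB^\top)^{-1}J\big](s_t,\mathbf a)\,(y-x),$$
and set it to zero where $\chi=0$.

On $\{\varrho\ge\lambda\}$, the matrix $B^\top(BB^\top)^{-1}$ has norm at most $1/\lambda$. It is $C\lambda^{-4}$-Lipschitz there, by the identity $A_1^{-1}-A_2^{-1}=A_1^{-1}(A_2-A_1)A_2^{-1}$. The cutoff $\chi$ is $C/\lambda$-Lipschitz and vanishes outside this set. Thus $|\Xi_t|\le C\delta/\lambda$, and $\Xi_t$ is $C\delta\lambda^{-4}$-Lipschitz on $\mathcal A^k$.

The field vanishes near $\partial\mathcal A^k$, so its flow from time $0$ to time $1$ is a bijection $\Psi$ of $\mathcal A^k$. By Grönwall's inequality, $\Psi$ and $\Psi^{-1}$ have Lipschitz constants at most $\exp(C\delta\lambda^{-4})$. This proves the first two claims.

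Along a flow line $\mathbf a_t$,
$$\frac d{dt}\Phi_k(s_t,\mathbf a_t)=J(y-x)+B\,\Xi_t=(1-\chi)J(y-x),$$
which has length at most $L^k\delta$. If $\mathbf a_0\notin\mathsf{Bad}_\lambda(x)$, then $\varrho(s_t,\mathbf a_t)\ge3\lambda-C\delta/\lambda\ge2\lambda$ for $c_0$ small. In that case $\chi=1$ along the whole line, and the derivative vanishes. ∎

### B.3 Proof of Lemma A.3

Let $\delta=|x-y|\le c_0\lambda^4$. For each $\boldsymbol\xi$, change variables by $\Psi$ in the integral defining $G(y)$. The difference between the integrands for $G(y)$ and $G(x)$ becomes
$$
\begin{aligned}
&\big[\Theta_{\boldsymbol\xi}(y,\Psi\mathbf a)\,|\det\nabla\Psi|-\Theta_{\boldsymbol\xi}(x,\mathbf a)\big]f(\Phi_k(y,\Psi\mathbf a))\\
&\qquad+\Theta_{\boldsymbol\xi}(x,\mathbf a)\big[f(\Phi_k(y,\Psi\mathbf a))-f(\Phi_k(x,\mathbf a))\big].
\end{aligned}
$$
Bound both terms by Lemma A.2, integrate, and use (A.3). This gives
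$$|G(y)-G(x)|\le CN\lambda^{-4}\delta\,\|f\|_\infty+CN\lambda^\eta\delta^\tau[f]_\tau .$$
The same inequality holds for $\delta>c_0\lambda^4$, because $\|G\|_\infty\le N\|f\|_\infty$. Now use $\delta\le C\delta^\tau$ and choose $\lambda$ with $CN\lambda^\eta=\epsilon$. ∎

### B.4 Proof of Lemma A.4

Put $N=2\Omega/(\alpha\rho)\ge2$ and $\underline u=\min u$. Extend $u$ to $\mathbb R^{d_s}$ by composing it with the projection onto $\mathcal S$. Let $u_0$ be its convolution with a standard mollifier supported in the ball of radius $\rho$. Then
$$\|u_0-u\|_\infty\le\epsilon_0,\qquad \|u_0-\underline u\|_{\mathcal H^\beta}\le N^C.$$
Define $u_{j+1}=\mathcal Uu_j$, $q_j=q_{u_j}$ and $\pi_j=\pi_{u_j}$. Each $u_j$ belongs to $\mathcal H^\beta$. Moreover $\|u_j-u\|_\infty\le\gamma^j\epsilon_0$, so $\|u_j-\underline u\|_\infty\le N$. We shall bound the Hölder norms uniformly in $j$.

First note that if $q_j$ is $A$-Lipschitz with $A\ge1$, then
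$$\|\pi_j\|_{\mathcal H^1}\le CA^{d_a+1}. \tag{B.2}$$
Indeed, restricting the integral to $|a'-a|\le1/A$ gives
$$1/\pi_j(a|s)=\int e^{q_j(s,a')-q_j(s,a)}da'\ge cA^{-d_a},$$
and $\log\pi_j$ is $2A$-Lipschitz.

**Bound the Lipschitz constants.** By (A.1), $[u_{j+1}]_1\le L^2/\alpha+L[u_j]_1$. Hence $[u_j]_1\le N^C$ for $j<k$. Let
$$\widetilde p(x,\mathbf a)=\prod_{i<k}\pi_0\big(a_i|\Phi_i(x,\mathbf a)\big).$$
This is a probability density in $\mathbf a$, and (B.2) gives $\|\widetilde p\|_{\mathcal H^1}\le N^C$. Since $\|u_j-u_0\|_\infty\le2\epsilon_0$, we have $|\log(\pi_j/\pi_0)|\le4\epsilon_0$ for every $j$. Therefore
$$\int|p_k^{u_j}(x,\mathbf a)-\widetilde p(x,\mathbf a)|\,d\mathbf a\le e^{4k\epsilon_0}-1=\frac1{4L^k}.$$

Use (A.1) with $t=k$ and $f=u_j$. Replacing $p_k^{u_j}$ by $\widetilde p$ changes the integral by at most $\frac14[u_j]_1|x-y|$. To the remaining integral apply Lemma A.3, with the function $u_j-\underline u$, with $\tau=1$ and $\epsilon=1/4$, and with the weight $\Theta_{\boldsymbol\xi}(s,\mathbf a)=\widetilde p(x,\mathbf a)$ for $x$ held fixed. We obtain
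$$[u_{j+k}]_1\le\tfrac12[u_j]_1+N^C .$$
Thus $\sup_j\|u_j-\underline u\|_{\mathcal H^1}\le N^C$. By (B.2), also $\sup_j\|\pi_j\|_{\mathcal H^1}\le N^C$.

**Bound the higher derivatives.** Let $m\ge1$ be an integer and let $\tau\in(0,1]$ satisfy $m+\tau\le\beta$. Suppose that $\sup_j\|u_j-\underline u\|_{\mathcal H^m}\le N^C$. Since $u_j$ is $m$ times continuously differentiable, this implies $\|\nabla^mu_j\|_\infty\le N^C$.

Differentiate $u_{j+1}=\log\int e^{q_j}da$ a total of $m$ times. The result is $\int\pi_j\nabla_s^mq_j\,da$, plus a polynomial in integrals against $\pi_j$ of products of derivatives of $q_j$ of orders $1,\ldots,m-1$. This polynomial has $\mathcal H^1$ norm at most $N^C$.

In the chain rule expansion of $\nabla_s^mq_j$, only one term contains $\nabla^mu_j$. The other terms involve derivatives of $g$ and $F$ of order at most $m$, and derivatives of $u_j$ of orders $1,\ldots,m-1$. Consequently,
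$$\nabla^mu_{j+1}=\mathcal K_j\nabla^mu_j+\mathcal R_j,\qquad\|\mathcal R_j\|_{\mathcal H^\tau}\le N^C,$$
where, for a field $\mathsf T$ of $m$-linear forms,
$$\mathcal K_j\mathsf T(s)=\gamma\,\mathbb E_\xi\int\pi_j(a|s)\,\mathsf T(F(s,a,\xi))[\nabla_sF,\ldots,\nabla_sF]\,da.$$
The operator $\mathcal K_j$ has norm at most $N^C$ on $\mathcal H^\tau$. So $Y_j:=\max_{|\nu|=m}[\partial^\nu u_j]_\tau$ is at most $N^C$ for $j<k$. Composing $k$ steps gives
$$
\nabla^mu_{j+k}(s)=\gamma^k\,\mathbb E_{\boldsymbol\xi}\int p_k^{u_j}(s,\mathbf a)\,\nabla^mu_j(\Phi_k(s,\mathbf a))[J,\ldots,J]\,d\mathbf a+\widetilde{\mathcal R}_j(s),
$$
with $J=\nabla_s\Phi_k$ and $\|\widetilde{\mathcal R}_j\|_{\mathcal H^\tau}\le N^C$.

Each entry of the integral is a sum of $d_s^m$ functions of the form in Lemma A.3, whose weights have $\mathcal H^1$ norm at most $N^C$. Taking $\epsilon=1/(2d_s^m)$ yields $Y_{j+k}\le\frac12Y_j+N^C$. Hence $\sup_j\|u_j-\underline u\|_{\mathcal H^{m+\tau}}\le N^C$.

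Apply this step for $m=1,\ldots,\lceil\beta\rceil-1$ with $\tau=\min\{1,\beta-m\}$. The resulting $\mathcal H^\beta$ bound passes to the uniform limit $u$ by the Arzelà–Ascoli theorem. ∎

### B.5 Proof of Lemma A.5

Write $\ell=\ell(\Omega)$. By (4.1), every constant, as well as $\Omega/\alpha$, is at most $e^{C\ell}$.

For any noise law, (A.2) with $t=\lceil H\log(2\Omega/(\alpha\epsilon_0))\rceil$ gives
$$\omega(\rho)\le\epsilon_0\quad\text{for}\quad\rho=\tfrac12\alpha\epsilon_0L^{-t-1}\ge(2\Omega/\alpha)^{-CH}. \tag{B.3}$$
This proves the lemma if $H$ is at most a constant $\bar H$. Since $\ell\ge\log2$, we can choose constants $\bar H$ and $C_1\ge1$ such that, for $H>\bar H$ and $M=\lceil C_1\ell\rceil$,
$$32k^3\,\frac{1+H^2}{H^3}+32(1+\ell^2)e^{-3M/10}\le\frac{\epsilon_0}2. \tag{B.4}$$
Assume from now on that $H>\bar H$. We follow the optimal policy for $M$ blocks of $k$ steps, and put $T=kM$.

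**An initial scale.** Let $z=\sqrt{\Omega/\alpha}/H$, $t=\lceil2\ell\rceil$ and $\rho_0=\alpha L^{-t-1}\ge e^{-C\ell}$. Then $\gamma^t\le e^{-2\ell/H}=(1+z)^{-2}$. Since $z/(1+z)\le\min\{1,\log(1+z)\}$, inequality (A.2) gives
$$\omega(\rho_0)\le1+\Big(\frac{Hz}{1+z}\Big)^2\le1+\min\{H,\ell\}^2. \tag{B.5}$$

**The law of the optimal actions.** Let $\mathbb P_x$ be the law of the trajectory from $x$ under $\pi_u$. Because the model is deterministic, $\log\pi_u(a|s)=g(s,a)+\gamma u(F(s,a))-u(s)$. Summing along a trajectory shows that the first $t$ actions have density $p_t^u(x,\mathbf a)=e^{E_t(x,\mathbf a)-u(x)}$, for any $t\ge1$, where
$$E_t(x,\mathbf a)=\sum_{i=0}^{t-1}g(\Phi_i,a_i)-\frac1H\sum_{i=1}^{t-1}u(\Phi_i)+\gamma u(\Phi_t). \tag{B.6}$$
The intermediate values of $u$ enter only with the coefficient $1/H$.

For $0\le i<M$, let $X_i$ be the state at time $ki$, and let $\mathbf A_i$ be the next $k$ actions. Call block $i$ *bad* if $\mathbf A_i\in\mathsf{Bad}_\lambda(X_i)$. Let $Z$ be the number of bad blocks.

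**Bound the number of bad blocks.** Partition $\mathcal A^T$ into cubes of side $h=1/\lceil\sqrt{d_a}\,L^{T+1}/\rho_0\rceil\ge e^{-C\ell}$. For two sequences in the same cube, the actions and the states at each time differ by at most $\rho_0$. By (B.6) and $L\rho_0\le\alpha$, the oscillation of $\log p_T^u(x,\cdot)$ on a cube is at most
$$O:=2T+(1+T/H)\,\omega(\rho_0).$$
By (B.5) and $M\ge\ell$, we have $O/M\le C\ell$. Choose $\lambda\in(0,1]$ so that
$$C_0\lambda^\eta h^{-kd_a}=\theta:=e^{-8-4O/M}.$$
Then $\lambda\ge e^{-C\ell}$.

Under the uniform law on one cube, each block is uniform on a cube of volume $h^{kd_a}$, independently of the earlier blocks. By (A.3), it is bad with conditional probability at most $\theta$. A union bound over sets of blocks shows that $Z>M/4$ has probability at most $2^M\theta^{M/4}$. Conditional on the cube, $\mathbb P_x$ has density at most $e^O$ with respect to the uniform law. Hence, for every $x$,
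$$\mathbb P_x(Z>M/4)\le e^O2^M\theta^{M/4}\le e^{-M}. \tag{B.7}$$

**Bound the probability of not meeting.** Call a state $x$ *free* if $\mathbb P_x(\text{block }0\text{ is bad})\le1/2$. Call block $i$ a *success* if $X_i$ is free and the block is not bad. Let $\Gamma_j(x)$ be the probability that none of the first $j$ blocks is a success, with $\Gamma_0=1$.

Given the past, the random variable
$$\mathbf 1\{\text{block }i\text{ is not a success}\}\cdot2^{-\mathbf 1\{\text{block }i\text{ is bad}\}}$$
has mean at most $1/4$ if $X_i$ is free, and at most $3/4$ otherwise. The product of these $M$ variables thus has mean at most $(3/4)^M$. The product is at least $2^{-M/4}$ when there is no success and $Z\le M/4$. Together with (B.7), this gives
$$\Gamma_M(x)\le e^{-M}+2^{M/4}(3/4)^M\le2e^{-M/10}. \tag{B.8}$$

**A recursion for the oscillation.** Put $\delta_i=L^{ki}\delta$, where $\delta>0$ satisfies $\delta_M\le c_0\lambda^4$. Define
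$$\Delta_i(x)=\max\{u(x)-u(y):y\in\mathcal S,\ |y-x|\le\delta_i\}\ge0.$$
Let $i<M$ and $|y-x|\le\delta_i$, and take $\Psi$ from Lemma A.2. Since $p_k^u(y,\cdot)$ integrates to one,
$$e^{u(y)}=\int e^{E_k(y,\Psi\mathbf a)}\,|\det\nabla\Psi|\,d\mathbf a .$$
Jensen's inequality gives
$$u(x)-u(y)\le\int p_k^u(x,\mathbf a)\big[E_k(x,\mathbf a)-E_k(y,\Psi\mathbf a)-\log|\det\nabla\Psi|\big]d\mathbf a.$$
Along the two trajectories, actions and intermediate states differ by at most $C\delta_M/\lambda$. The final states coincide unless the block is bad, and they always differ by at most $\delta_{i+1}$. Put
$$\epsilon_1=\frac{C\delta_M}{\alpha\lambda^4},\qquad\epsilon_2=\frac kH\,\omega\Big(\frac{C\delta_M}\lambda\Big).$$
Then (B.6) and Lemma A.2 yield
$$\Delta_i(x)\le\epsilon_1+\epsilon_2+\mathbb E_x\big[\mathbf 1\{\text{block }0\text{ is bad}\}\,\Delta_{i+1}(X_1)\big]. \tag{B.9}$$
On the other hand, (A.1) with $f=u$ and $t=k$ yields
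$$\Delta_i(x)\le\epsilon_1+\mathbb E_x\Delta_{i+1}(X_1). \tag{B.10}$$

Use (B.9) at free states and (B.10) at the other states. By the Markov property, $\Gamma_{j+1}(x)$ equals $\mathbb E_x[\mathbf 1\{\text{block }0\text{ is bad}\}\Gamma_j(X_1)]$ in the first case and $\mathbb E_x\Gamma_j(X_1)$ in the second. Backward induction from $i=M$ gives
$$\Delta_i(x)\le(M-i)\epsilon_1+2\epsilon_2+\Gamma_{M-i}(x)\,\omega(\delta_M).$$
The term $2\epsilon_2$ does not accumulate, because at a free state it is replaced by at most $\epsilon_2+\frac12(2\epsilon_2)$.

Take $i=0$, apply (B.8), and set $\Lambda=CML^{T}/(\alpha\lambda^4)\in[1,e^{C\ell}]$. We conclude that
$$\omega(\delta)\le\Lambda\delta+\vartheta\,\omega(\Lambda\delta)\quad\text{for }\delta\le1/\Lambda,\qquad\vartheta:=\frac{2k}H+2e^{-M/10}. \tag{B.11}$$

**Conclusion.** Since $(a+b)^3\le4(a^3+b^3)$ for $a,b\ge0$, inequalities (B.4) and (B.5) imply $\vartheta\le1$ and $\vartheta^3\omega(\rho_0)\le\epsilon_0/2$. Put $\rho=\epsilon_0\rho_0/(6\Lambda^3)\ge e^{-C\ell}$. Three applications of (B.11) give
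$$\omega(\rho)\le3\Lambda^3\rho+\vartheta^3\omega(\Lambda^3\rho)\le\epsilon_0 .$$
This proves the lemma. ∎

### B.6 Proof of Theorem 4.1

Apply Lemma A.4 with the scale from (B.3) in general, and with the scale from Lemma A.5 for deterministic models. Together with (4.1), this bounds $V^*-\min V^*=\alpha(u-\min u)$. The bound for $Q^*$ follows from the chain rule and the identity
$$Q^*-\gamma\min V^*=r+\gamma\,\mathbb E_\xi\big[(V^*-\min V^*)\circ F(\cdot,\xi)\big].$$
For the bounds on $K$, take $\Omega=H$ and note that $H\le e^{2H_\alpha}$. ∎

## C Proof of Theorem 4.2

We construct a family of models that is also used in Appendix D. It has an unstable point separating a region of zero reward from a region of full reward. Near this point, only nearly saturated actions lead to the reward.

### C.1 Construction

Write $x=s^{(1)}$ and $b=a^{(1)}$ for the first coordinates of the state and action. Fix infinitely differentiable functions on $[0,1]$ as follows.

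- The function $\phi$ is nondecreasing, takes values in $[\frac3{16},\frac{13}{16}]$, and satisfies $\phi(\frac12+z)=\frac12+2z$ for $|z|\le\frac18$.
- The function $\psi$ takes values in $[0,1]$. It equals $\frac12$ on $[0,\frac1{32}]$, $0$ on $[\frac1{16},\frac12]$, and $1$ on $[\frac58,1]$.
- The function $\zeta$ takes values in $[0,1]$. It equals $1$ on $[0,\frac1{32}]$ and $0$ on $[\frac1{16},1]$.

For a parameter $x_*\in[\frac12,\frac58]$, define $r(s,a)=\psi(x)$ and
$$F^{(1)}(s,a)=(1-\zeta(x))\big(\phi(x)-b/8\big)+\zeta(x)x_*,\qquad F^{(j)}(s,a)=s^{(j-1)}\quad(2\le j\le d_s).$$
Let $U=\{w:x\le\frac1{32}\}$. We also allow adding to $F^{(1)}$ or to $r$ a *perturbation*: a function supported in $U$, with values in $[0,\frac18]$ and $\mathcal H^\beta$ norm at most one. All these models satisfy Assumption 4.1 with a fixed $\Sigma$.

In every model $F^{(1)}\ge\frac1{16}$, so $x_{t+1}=\phi(x_t)-b_t/8$ for all $t\ge1$. For $k\ge d_s+1$ we have $\Phi_k=(x_k,\ldots,x_{k-d_s+1})$. Its Jacobian with respect to $(b_{k-1},\ldots,b_{k-d_s})$ is triangular, with diagonal entries $-1/8$ and all entries bounded in terms of $d_s$. Thus $\sigma\ge\sigma_0$ for some $\sigma_0\in(0,1]$ depending only on $d_s$. Assumption 4.2 holds for every $\eta\in(0,1]$ and $\kappa\ge1/\sigma_0$.

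On the invariant set $\{x\ge\frac1{16}\}$ we have $V^*(s)=v(x)$. The function $v$ depends neither on $x_*$ nor on the perturbation.

**Lemma C.1.** *Let $\gamma\ge3/4$ and $\alpha\in[0,1]$. For every $\delta\in(0,\frac18]$ there is $x_*\in[\frac12,\frac58]$ such that*
$$v(x_*+\delta)-v(x_*)\ge\min\big\{H(9/8)^{H_\alpha/2}\delta,\ \tfrac16H\delta^{5/H}\big\}.$$
*If $\alpha>0$ and $\delta$ is small enough, the first term alone is a lower bound.*

*Proof.* The intervals $[\frac1{16},\frac12]$ and $[\frac58,1]$ are invariant under all actions. Hence $v=0$ on the first and $v=H$ on the second.

Put $z_t=\frac18(\frac23)^t$ and $v_t=\min\{v(x):x\ge\frac12+z_t\}$, so that $v_0=H$. Let $t\ge1$. If $x\ge\frac12+z_t$ and $b\le4z_t$, the next value of $x$ is at least $\frac12+z_{t-1}$. These actions have volume $4z_t\ge e^{-2t}$. Restricting the Bellman equation to them gives $v_t\ge\gamma v_{t-1}-2\alpha t$. Therefore
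$$v_T\ge\gamma^TH-2\alpha T^2\quad\text{for all integers }T\ge0.$$

Suppose that $\alpha>0$ and $T\le H_\alpha/2$, and put $y=T/H$. Then
$$2ye^y\le e^{2y}-1\le(\alpha H)^{-1/2}.$$
Since $\gamma\ge e^{-2/H}$, it follows that $2\alpha T^2\le\frac12He^{-2y}\le\frac12\gamma^TH$. Thus
$$v_T\ge\tfrac12\gamma^TH\quad\text{for }0\le T\le H_\alpha/2,$$
and this also holds for $\alpha=0$.

Let $T\ge0$ be the largest integer with $T\le H_\alpha/2$ and $z_T\ge\delta$. Put $j=\lceil z_T/\delta\rceil\le2z_T/\delta$. Then $v(\frac12+j\delta)-v(\frac12)\ge\frac12\gamma^TH$. So one of the points $x_*=\frac12+i\delta$, $0\le i<j$, satisfies
$$v(x_*+\delta)-v(x_*)\ge\frac{\gamma^TH\delta}{4z_T}=2H\delta\,(3\gamma/2)^T .$$

If $T+1>H_\alpha/2$, this is at least $H\delta(9/8)^{H_\alpha/2}$. This case applies whenever $\alpha>0$ and $\delta$ is small. Otherwise $\delta>z_{T+1}=\frac23z_T$, and the increment is at least $\gamma^TH/6$. Finally, $z_T\ge\delta$ implies $T\le\frac52\log(1/\delta)$, so $\gamma^T\ge\delta^{5/H}$. ∎

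### C.2 Proof of Theorem 4.2

Take any fixed unperturbed model, and let $\delta\to0$ in Lemma C.1. This proves both claims for $V^*$. The claims for $Q^*$ follow from (B.1). ∎

**Remark C.1.** Assumption 4.2 cannot be dropped from Theorem 4.1. If the term $b/8$ is deleted, then $v(\frac12+2^{-T}/8)-v(\frac12)\ge\gamma^TH$ at every temperature. The value function is then not Lipschitz for any $\gamma>1/2$.

## D Proofs of the Statistical Results

### D.1 Proof of Theorem 4.3

Let $\varepsilon_{\mathrm{op}}=\|\widehat{\mathcal T}_\alpha Q^*-Q^*\|_\infty$. The operator $\widehat{\mathcal T}_\alpha$ is $\gamma$-Lipschitz in the supremum norm. Hence every continuous $Q$ satisfies
$$
(1-\gamma)\|Q-Q^*\|_\infty-\varepsilon_{\mathrm{op}}\le\|Q-\widehat{\mathcal T}_\alpha Q\|_\infty\le2\|Q-Q^*\|_\infty+\varepsilon_{\mathrm{op}}. \tag{D.1}
$$
Apply the left inequality to $\widehat Q$ and the right inequality to its competitors. This gives
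$$\|\widehat Q-Q^*\|_\infty\le2H\Big(\varepsilon_{\mathrm{op}}+\inf_{Q\in\mathcal Q}\|Q-Q^*\|_\infty\Big).$$
Moreover,
$$
\widehat{\mathcal T}_\alpha Q^*(w)-Q^*(w)=\widehat r(w)-r(w)+\gamma\int V^*\,d(\widehat P-P)(\cdot|w). \tag{D.2}
$$
Since $\|V^*\|_{\mathcal H^\beta}\le K$, the first claim follows. For the second, apply Lemma E.3 to $Q^*/K$ with accuracy $\varepsilon/K$. Multiply the output by $K$, and clip it to $[0,H]$ with one more ReLU layer. ∎

### D.2 Proof of Theorem 4.4

**Upper bound.** Let $h$ be as in Section 3. By the Chernoff and Hoeffding inequalities and a union bound, the following events hold together with probability at least $1-C/n$.

- Each cube of side $h$ contains at least $n\mu_0h^d/2$ observations.
- In each such cube, the average of $R_i-r(W_i)$ is at most $C\sqrt{\log n/(nh^d)}\le Ch^\beta$ in absolute value.
- Each cube of a second grid, of side at most $C(\log n/n)^{1/d}$, contains an observation.

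On this event, the definition of $\widehat r$ shows that the sample average of $\widehat r-r$ over each cube of the first grid is at most $Ch^\beta$ in absolute value. By continuity, $\widehat r-r$ equals that average at some point of the cube. Also, $\widehat F-F$ vanishes at a point of each cube of the second grid. Lemma E.2 gives
$$\|\widehat r-r\|_\infty\le Ch^\beta,\qquad\sup_w|\widehat F(w)-F(w)|\le\delta_n:=C(\log n/n)^{\beta/d}.$$
By (D.1) and (D.2),
$$\|\widehat Q-Q^*\|_\infty\le H\big(Ch^\beta+\omega_V(\delta_n)\big).$$

For $\alpha>0$, Theorem 4.1 gives $H\omega_V(\delta)\le e^{CH_\alpha}\delta$. For all $\alpha\ge0$, we have $\omega_V(\delta)\le CH\delta^{c/H}$. This is trivial for $\delta>1$, and otherwise follows from (A.2) with $\Omega=H$ and $t=\lfloor\log(1/\delta)/(2\log L)\rfloor$. These two estimates give the minimum in the theorem.

Outside the event, the error is at most $H$. This contributes at most $CHn^{-1/2}$ to the root mean square error, which the first term absorbs.

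**Lower bound.** Use the models of Appendix C, with uniform $\mu$ and Bernoulli rewards. Partition $U$ into cubes of side $h$, where $1/h$ is now a multiple of $32$. Fix a smooth function $\varphi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on $[\frac14,\frac34]^d$. Let $\varphi_i$ be its rescaling to cube $i$, and call the image of $[\frac14,\frac34]^d$ the *core* of that cube. The cores have total volume $2^{-d}/32$.

Put $\delta=c_1h^\beta$. For a small constant $c_1$ and any bits $\iota_i\in\{0,1\}$, the function $\delta\sum_i\iota_i\varphi_i$ is a perturbation in the sense of Appendix C. We use it in two ways.

*Perturbing the dynamics.* Add it to $F^{(1)}$, with $x_*$ from Lemma C.1. On core $i$,
$$Q^*=\tfrac12+\gamma v(x_*+\iota_i\delta).$$
Changing $\iota_i$ affects the data only if an observation falls in cube $i$. The total variation distance between the two sample laws is therefore at most $nh^d$. This is at most $1/2$ for a suitable $h\asymp n^{-1/d}$.

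*Perturbing the reward.* Add it to $r$. On core $i$,
$$Q^*=\tfrac12+\iota_i\delta+\gamma v(x_*).$$
Changing $\iota_i$ gives a Kullback–Leibler divergence of at most $Cnh^d\delta^2$. By Pinsker's inequality, the total variation distance is at most $1/2$ for a suitable $h\asymp n^{-1/(2\beta+d)}$.

We finish by Assouad's argument (Tsybakov, 2009). In each family, $Q^*$ takes one of two values on core $i$, according to $\iota_i$. Let $G$ be their distance, and draw the bits independently and uniformly. At each point of core $i$, conditionally on the other bits, any estimator has mean absolute error at least $G(1-\mathrm{TV})/2\ge G/4$. Integrating over the cores bounds the $L^1$ risk below by $cG$.

In the first family, Lemma C.1 gives $G\ge cH\min\{e^{cH_\alpha}n^{-\beta/d},n^{-C/H}\}$. In the second, $G\ge cn^{-\beta/(2\beta+d)}$. The larger of the two bounds is at least half their sum. ∎

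### D.3 Proof of Corollary 4.1

The $L^p$ error lies between the $L^1$ error and the supremum error. In Theorem 4.4(i), the first term is at most $\varepsilon/2$ once $\log n\ge C\log(H/\varepsilon)$. The second term is at most $\varepsilon/2$ once
$$\log n\ge C\min\{H_\alpha+\log(1/\varepsilon),\ H\log(H/\varepsilon)\}.$$
Since $\log H\le2H_\alpha$, this proves the upper bound.

Conversely, suppose that the risk is at most $\varepsilon\le c$. The first term in Theorem 4.4(ii) forces $\log n\ge c\log(1/\varepsilon)$. The second forces either $\log n\ge cH_\alpha$ or $\log n\ge cH\log(H/\varepsilon)$. ∎

## E Auxiliary Results

**Lemma E.1.** *Let $F$ be deterministic and real-analytic on a neighborhood of $\mathcal S\times\mathcal A$. Then Assumption 4.2 holds for some $k,\eta,\kappa$ if and only if $\bigcup_{t\ge1}\Phi_t(s,\mathcal A^t)$ has positive volume for every $s\in\mathcal S$.*

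*Proof.* Constants in this proof may depend on $F$. Let $G_t=\det(\nabla_{\mathbf a}\Phi_t\,\nabla_{\mathbf a}\Phi_t^\top)$, and consider the relatively open sets $U_t=\{s:G_t(s,\cdot)\not\equiv0\}$. If $s\in U_t$, then $\Phi_t(s,\mathcal A^t)$ has nonempty interior, by the submersion theorem. Otherwise it is a null set, by Sard's theorem. This proves necessity, and it shows that the volume condition implies $\bigcup_tU_t=\mathcal S$.

Under the volume condition, $F(\mathcal S\times\mathcal A)$ has positive volume. So $\nabla F$ has rank $d_s$ somewhere, and by analyticity on a dense set. Hence $F(O\times\mathcal A)$ has nonempty interior for every nonempty open $O\subseteq\mathcal S$. It follows that $U_t\subseteq U_{t+1}$. By compactness, $U_k=\mathcal S$ for some $k$.

By analyticity, at each $(s,\mathbf a)$ some directional derivative of $G_k$ in $\mathbf a$, of some order $j\ge0$, is nonzero. It is bounded away from zero on a ball around that point. Finitely many such balls cover $\mathcal S\times\mathcal A^k$.

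We use the one-dimensional sublevel estimate (Carbery et al., 1999): if $j\ge1$ and $|f^{(j)}|\ge1$ on an interval, then $\{|f|\le t\}$ has length at most $C_jt^{1/j}$. With Fubini's theorem, it gives $\mathrm{Leb}\{G_k(s,\cdot)\le t\}\le Ct^c$ uniformly in $s$. Since $G_k\le C\sigma^2$, Assumption 4.2 follows. ∎

The next lemma is a standard sampling inequality. The rates it gives for $\widehat r$ and $\widehat F$ are classical (Stone, 1982; Bauer et al., 2017).

**Lemma E.2.** *Let $\|f\|_{\mathcal H^\beta}\le2\Sigma$ on $[0,1]^d$. If every cube of a grid of side $h$ contains a point where $|f|\le t$, then $\|f\|_\infty\le2t+Ch^\beta$.*

*Proof.* Fix $w$ and a cube in $[0,1]^d$ of side $z\le1$ that contains it. On this cube, the Taylor polynomial of $f$ at $w$ of degree $\lceil\beta\rceil-1$ is bounded by $\|f\|_\infty+Cz^\beta$. Equivalence of norms on polynomials and scaling give $|\nabla f(w)|\le C_2(\|f\|_\infty+z^\beta)/z$. Hence
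$$\|f\|_\infty\le t+C_2\sqrt d\,h\,(\|f\|_\infty+z^\beta)/z.$$
Take $z=2C_2\sqrt d\,h$. If this exceeds one, the claim is trivial. ∎

**Lemma E.3** (consequence of Theorem 5 of Schmidt-Hieber, 2020). *Let $\|f\|_{\mathcal H^\beta}\le1$ on $[0,1]^d$ and $\varepsilon\in(0,1/2)$. There is a ReLU network within distance $\varepsilon$ of $f$ in the supremum norm, with depth at most $C\log(1/\varepsilon)$ and at most $C\varepsilon^{-d/\beta}\log(1/\varepsilon)$ nonzero parameters, all bounded by one.*

## References

Asadi K, Misra D, Littman M (2018) Lipschitz continuity in model-based reinforcement learning. ICML.

Bauer B, Devroye L, Kohler M, Krzyżak A, Walk H (2017) Nonparametric estimation of a function from noiseless observations at random points. J Multivariate Anal 160.

Bernstein A, Shimkin N (2010) Adaptive-resolution reinforcement learning with polynomial exploration in deterministic domains. Mach Learn 81.

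Bismut JM (1981) Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. Z Wahrsch Verw Gebiete 56.

Carbery A, Christ M, Wright J (1999) Multidimensional van der Corput and sublevel set estimates. J Amer Math Soc 12.

Chen X, Jiao Y, Kang L, Yang JZ, Zhong C (2026) Offline deep $Q^*$ estimation with diffusion models. arXiv:2608.14401.

Cheng H, Jiao Y, Kang L, Yang JZ, Zhong C (2026) Conditional flow models for offline maximum entropy reinforcement learning. arXiv:2610.32125.

Eysenbach B, Levine S (2022) Maximum entropy RL (provably) solves some robust RL problems. ICLR.

Fan J, Wang Z, Xie Y, Yang Z (2020) A theoretical analysis of deep Q-learning. L4DC.

Haarnoja T, Zhou A, Abbeel P, Levine S (2018) Soft actor-critic: off-policy maximum entropy deep reinforcement learning with a stochastic actor. ICML.

Hairer M, Mattingly JC (2006) Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. Ann of Math 164.

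Harder H, Peitz S (2024) On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432.

Haußmann M, Çelikok MM, Kandemir M (2026) Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates. arXiv:2605.05791.

Hinderer K (2005) Lipschitz continuity of value functions in Markovian decision processes. Math Methods Oper Res 62.

Jakubczyk B, Sontag ED (1990) Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. SIAM J Control Optim 28.

Lasota A, Yorke JA (1973) On the existence of invariant measures for piecewise monotonic transformations. Trans Amer Math Soc 186.

Levine S (2018) Reinforcement learning and control as probabilistic inference: tutorial and review. arXiv:1805.00909.

Liu A (2026) Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480.

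Schmidt-Hieber J (2020) Nonparametric regression using deep neural networks with ReLU activation function. Ann Statist 48.

Shirikyan A (2015) Control and mixing for 2D Navier–Stokes equations with space-time localised noise. Ann Sci Éc Norm Supér 48.

Stone CJ (1982) Optimal global rates of convergence for nonparametric regression. Ann Statist 10.

Tiapkin D, Belomestny D, Calandriello D, et al (2023) Fast rates for maximum entropy exploration. arXiv:2303.08059.

Todorov E (2006) Linearly-solvable Markov decision problems. NeurIPS.

Tsybakov AB (2009) Introduction to Nonparametric Estimation. Springer.

van der Laan L, Kallus N (2025) Soft fitted Q-iteration without Bellman completeness: occupancy reweighting and temperature annealing. arXiv:2512.23927.

Wang T, Herbert S, Gao S (2023) Fractal landscapes in policy optimization. NeurIPS.

Wang T, Herbert S, Gao S (2024) Mollification effects of policy gradient methods. ICML.

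Ziebart BD, Maas A, Bagnell JA, Dey AK (2008) Maximum entropy inverse reinforcement learning. AAAI.
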